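# A Short Proof of the Exhaustiveness Theorems for the Balance Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The balance set of a multicriteria optimization problem is exhaustive if every choice of proportions among the deviations from optimality leads to a balance point. For continuous objectives on a compact feasible set, Ehrgott showed that the balance set of a bicriteria problem is exhaustive if and only if it is connected. We give a short, self-contained proof which yields both implications at once: the apportioned balance vectors form an arc, and the balance set is a subset of this arc containing both ends. We also give a short proof of Ehrgott's sufficient condition for $m$ criteria. Under his convexity assumption, the balance set is exhaustive if and only if every $m-1$ of the objectives have a common minimizer. Examples illustrate the role of the assumptions.

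## 1 Introduction

In Galperin's balance space approach [3], a solution of a multicriteria problem is judged by how far each objective lies above its global minimum. A decision maker may prescribe the proportions among these deviations. Ehrgott [2] investigated when the smallest attainable bounds with prescribed proportions always form a balance point. The purpose of this paper is to simplify the proofs of his answers.

The rest of this section contains the definitions and a discussion of earlier work. In Section 2 we prove the only lemma we need. Section 3 contains the main theorem, on two criteria, and Section 4 treats any number of criteria. Section 5 concludes the paper.

Throughout, $X\subset\mathbb R^n$ is nonempty and compact, $m\ge2$, and $f_1,\dots,f_m$ are continuous real functions on $X$. We consider the problem

$$\min_{x\in X} f(x)=(f_1(x),\dots,f_m(x)). \tag{1}$$

Let $c_i^0$ be the minimum of $f_i$ on $X$, let $X_i^0$ be its set of minimizers, and put $c^0=(c_1^0,\dots,c_m^0)$. Vectors are compared componentwise. We write $e^1,\dots,e^m$ for the unit vectors and $\Lambda=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$ for the simplex of weights. The attainable bounds on the deviations form the set

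$$P:=\{y\in\mathbb R^m: f(x)-c^0\le y\text{ for some }x\in X\}=(f(X)-c^0)+\mathbb R^m_+ . \tag{2}$$

This set lies in $\mathbb R^m_+$. It is *closed*, being the sum of a compact set and a closed set. It is also an *upper set*: $y\in P$ and $y'\ge y$ imply $y'\in P$. In terms of $P$, the definitions of [2, 3] read as follows.

**Definition 1** *A balance point is a minimal element of $P$, that is, a point $\eta\in P$ such that $z\in P$ and $z\le\eta$ imply $z=\eta$. The balance points form the balance set $\Upsilon$.*

**Definition 2** *For $\lambda\in\Lambda$, the apportioned balance number $\eta_0(\lambda)$ is the least real $r$ with $r\lambda\in P$, if there is one. The apportioned balance vectors $\gamma(\lambda):=\eta_0(\lambda)\lambda$ form the set $\Upsilon_A$. We call $\Upsilon$ exhaustive if $\Upsilon=\Upsilon_A$.*

Problem (1) is *balanced* if $0\in P$. In that case $\Upsilon=\Upsilon_A=\{0\}$.

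The only earlier proof of the bicriteria theorem known to us is the original one [2, Theorem 3]. It rests on a proposition and two lemmas, and treats the two implications separately. For one implication it splits $\Upsilon$ along a ray. For the other it takes a separation of $\Upsilon$, finds nearest points in the closures of the two parts, and argues by cases that a ray passing between them misses $\Upsilon$. We replace both constructions by the continuity of $\eta_0$, which follows directly from the two properties of $P$ noted above.

Parametrizing a Pareto frontier along rays is not our idea. It is a classical device for utility frontiers in equilibrium theory [1], and it is basic to the theory of normal sets and their Minkowski gauges [5, 7]. Our continuity argument is the usual one for such gauges. Tu, Kantas, Lee and Shafei [6, Theorem 3.1] give a polar parametrization of weak Pareto fronts over strictly positive directions. Luc [4] gives conditions under which a planar efficient set is homeomorphic to a simplex. The use of rays in the balance space, and part (ii) of our lemma, come from [2, Proposition 3, Lemmas 1 and 2]. Our contribution is to observe that the parametrization, taken on the closed simplex, makes the theorems of [2] almost immediate. None of the cited results is used in our proofs.

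## 2 The Set of Apportioned Balance Vectors

In this section we describe $\Upsilon_A$ under the condition

$$\bigcap_{j\ne i}X_j^0\neq\emptyset,\qquad i=1,\dots,m. \tag{A}$$

By (2), this says exactly that $P$ meets every coordinate axis. For $m=2$ it always holds, because each objective has a minimizer.

**Lemma 1** *Suppose that problem (1) is unbalanced and satisfies (A). Then*

*(i) $\gamma$ is defined on all of $\Lambda$ and is a homeomorphism of $\Lambda$ onto $\Upsilon_A$;*

*(ii) $\{\gamma(e^1),\dots,\gamma(e^m)\}\subseteq\Upsilon\subseteq\Upsilon_A$.*

**Proof:**

(i) Let $\lambda\in\Lambda$. Some $\lambda_i$ is positive and $P$ meets the $i$-th axis, so $r\lambda\in P$ for large $r$. Since $P$ is a closed upper set in $\mathbb R^m_+\setminus\{0\}$, the number $\eta_0(\lambda)$ exists, it is positive, and

$$r\lambda\in P\iff r\ge\eta_0(\lambda). \tag{3}$$

Let $s<\eta_0(\lambda)<r$. For all $\mu\in\Lambda$ near $\lambda$ we have

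$$s\mu\notin P\qquad\text{and}\qquad r\mu\ge\eta_0(\lambda)\lambda\in P. \tag{4}$$

The first statement holds because $s\lambda\notin P$ and $P$ is closed. The inequality is trivial in the coordinates with $\lambda_j=0$, and in the others it is strict at $\mu=\lambda$. Now (3) and (4) give $s<\eta_0(\mu)\le r$. Thus $\eta_0$, and with it $\gamma$, is continuous. The inverse of $\gamma$ is the continuous map $y\mapsto y/\sum_j y_j$.

(ii) A point $z\in P$ with $z\le\gamma(e^i)$ is a multiple of $e^i$, so it equals $\gamma(e^i)$ by (3). Hence $\gamma(e^i)\in\Upsilon$. Next, write a given balance point as $r\lambda$ with $r>0$ and $\lambda\in\Lambda$. By minimality no smaller multiple of $\lambda$ lies in $P$, so $r\lambda=\gamma(\lambda)$. □

## 3 The Exhaustive Balance Set – Two Criteria

We can now prove the main theorem of [2].

**Theorem 1** (Ehrgott [2, Theorem 3]) *Let $X$ be nonempty and compact, and let $f:X\to\mathbb R^2$ be continuous. Then $\Upsilon$ is exhaustive if and only if it is connected.*

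**Proof:**
If the problem is balanced, $\Upsilon=\Upsilon_A=\{0\}$ has both properties. Otherwise Lemma 1 applies. It shows that $\Upsilon$ is homeomorphic to $\gamma^{-1}(\Upsilon)$, a subset of the line segment $\Lambda$ containing both end points. Such a subset is connected if and only if it is the whole segment, that is, if and only if $\Upsilon=\gamma(\Lambda)=\Upsilon_A$. □

Both alternatives occur in the following example.

**Example 1** Let $f(x)=(x,1-x)$. For $X=[0,1]$ we have $\Upsilon=\Upsilon_A=\Lambda$. For $X=\{0,1\}$ we find $\eta_0(\lambda)=1/\max(\lambda_1,\lambda_2)$. The arc $\Upsilon_A$ then runs along two sides of the unit square, from $(0,1)$ through $(1,1)$ to $(1,0)$, and only its ends are balance points.

The next example shows why the closedness of $P$ matters, even when all the minima involved exist.

**Example 2** For this example only, we drop the continuity of $f$. Let $X=[0,1]$, $f(0)=(0,2)$, and $f(x)=(x,1-x)$ for $x>0$. Then $c^0=0$, $\eta_0(e^2)=2$, and $\eta_0(\lambda)=1$ for all other $\lambda\in\Lambda$. Hence

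$$\Upsilon=\Upsilon_A=\{(0,2)\}\cup\{(x,1-x):0<x\le1\}.$$

This balance set is bounded, meets both axes and is exhaustive, but it is not connected.

In Example 2 the nearest point construction of [2] produces the vertical axis, and this ray does meet $\Upsilon$. That argument therefore needs an additional step, which uses the continuity of $f$ to exclude a jump on an axis. In our proof, (4) covers the axes together with all other directions.

## 4 The Exhaustive Balance Set – Any Number of Criteria

For general $m$, Theorem 5 of [2] derives exhaustiveness from three assumptions:

1. $\Upsilon+\mathbb R^m_+$ is convex;
2. $\Upsilon$ is closed;
3. $\hat c_ie^i\in\Upsilon$ for all $i$, where $\hat c_i=\max_{\eta\in\Upsilon}\eta_i$.

The third assumption implies (A), since $\Upsilon\subseteq P$. So part (i) of the next theorem contains that result and dispenses with the second assumption. Part (ii) is a converse.

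**Theorem 2** *Let $X$ be nonempty and compact, and let $f:X\to\mathbb R^m$ be continuous.*

*(i) If $\Upsilon+\mathbb R^m_+$ is convex and (A) holds, then $\Upsilon$ is exhaustive.*

*(ii) If $\Upsilon$ is exhaustive, then (A) holds.*

**Proof:**
Both statements are clear for balanced problems, so let the problem be unbalanced.

(i) For $y\in P$, a minimizer of the coordinate sum on the compact set $\{z\in P:z\le y\}$ is a balance point. Hence $P=\Upsilon+\mathbb R^m_+$, and $P$ is convex.

By Lemma 1 it suffices to show that each $y=\gamma(\lambda)$ is minimal in $P$. Suppose that $z\in P$, $z\le y$ and $z_i<y_i$. By (A) there is a point $be^i\in P$. Choose $t\in(0,1)$ so small that $tb\le(1-t)(y_i-z_i)$. Then

$$(1-t)y\ \ge\ (1-t)z+t\,be^i\ \in P. \tag{5}$$

Thus $(1-t)\eta_0(\lambda)\lambda\in P$, which contradicts (3).

(ii) By (2), $\Upsilon$ lies in the compact set $f(X)-c^0$. So the coordinate sums of the balance points have an upper bound $M$.

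Let $\lambda\in\Lambda$ have positive components. Large multiples of $\lambda$ lie in the closed set $P$, so $\eta_0(\lambda)$ exists. It is the coordinate sum of $\gamma(\lambda)$, which is a balance point by assumption. Hence $\eta_0(\lambda)\le M$ and $M\lambda\in P$. Letting $\lambda\to e^i$ gives $Me^i\in P$ for every $i$, which is (A). □

**Remark 1** Finding an easily verified condition for the third assumption is left as a question in [2]. That assumption is in fact equivalent to (A). We have seen one direction. Conversely, under (A) the point $\eta_0(e^i)e^i$ is a balance point, by Lemma 1 or, in the balanced case, trivially. Any $\eta\in P$ with $\eta_i>\eta_0(e^i)$ lies above this point and is not minimal. Therefore $\hat c_i=\eta_0(e^i)$ and $\hat c_ie^i\in\Upsilon$.

**Example 3** Let $m=3$ and $X=\Lambda$. For $f_i(x)=x_i$, any two objectives have a common minimizer at a vertex, and $\Upsilon=\Lambda$ is exhaustive. For $f_i(x)=1-x_i$, the balance set $f(X)$ is again a triangle, but the sets $X_i^0=\{e^i\}$ are disjoint. By Theorem 2 it is not exhaustive. Indeed, $\lambda=(0,\tfrac13,\tfrac23)$ gives $\gamma(\lambda)=(0,1,2)$, which lies above the balance point $(0,1,1)$.

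## 5 Conclusions

For continuous objectives on a compact set, the exhaustiveness theorems of [2] follow from elementary properties of the closed upper set $P$. The bicriteria theorem reduces to the fact that no proper connected subset of a segment contains both ends. The sufficient condition for $m$ criteria reduces to the single convex combination (5). Condition (A) is necessary for exhaustiveness with or without convexity, so further sufficient conditions in this setting should be sought by weakening the convexity assumption.
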